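# Breakdown of the efficiency bounds between common correlation statistics at nonlocal alternatives near perfect normal correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** For bivariate normal samples, Molzon and Pinelis proved that the Pitman efficiencies of Pearson's $R$ relative to Kendall's $T$ and Spearman's $S$ stay below $1.209\ldots$ and $1.439\ldots$, whatever the null correlation $\rho_0$. We find where these bounds break down for Bahadur efficiency as $\rho_0\uparrow1$. Let $\varepsilon=\sqrt{(1-\rho_0)/(1+\rho_0)}$, and measure distances on Fisher's $z$-scale. Against alternatives $\rho_1\in[0,\rho_0)$, the limit $1.209\ldots$ persists up to the distance $(\frac\pi9\varepsilon\log^2\varepsilon)^{1/3}$ and is exceeded at every larger multiple of it. There is a similar explicit threshold for $S$. At a fixed distance, the two efficiencies grow like $\varepsilon^{-1/2}/\log(1/\varepsilon)$ and $\varepsilon^{-2/3}/\log(1/\varepsilon)$. Moreover, every rank $U$-statistic of a given degree with increasing mean loses a factor of order at least $\varepsilon^{-1/2}/\log(1/\varepsilon)$ on at least one side of $\rho_0$, even if its kernel depends on $\rho_0$. So, in this class and over nonnegative alternatives, $T$ has the best worst-case order. The proofs rest on entropy inequalities and on planting small clusters of discordant observations.

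## 1. Introduction

Any of Pearson's $R$, Kendall's $T$ and Spearman's $S$ can be used to test $H_0\colon\rho=\rho_0$ for the correlation of a bivariate normal law. Molzon and Pinelis [10, Corollary 2.2] showed that the Pitman asymptotic relative efficiencies $\mathrm{ARE}_{R,T}(\rho_0)$ and $\mathrm{ARE}_{R,S}(\rho_0)$ increase in $|\rho_0|\in[0,1)$ from $\pi^2/9$ to, respectively,
$$A_T:=\frac{2\pi\sqrt3}9=1.209\ldots\qquad\text{and}\qquad A_S:=\frac{3(11\sqrt5-15)}{20}=1.439\ldots,\tag{1.1}$$
and that $1\le\mathrm{ARE}_{T,S}<1.191$. Against infinitesimally close alternatives, then, the rank statistics lose little, uniformly in $\rho_0$ and on either side of $\rho_0$. Related comparisons appear in [13, 16].

In this paper we ask how far from the null hypothesis this conclusion holds. We obtain the asymptotics, as $\rho_0\uparrow1$, of the exact Bahadur slopes of $T$ and $S$, uniformly over the alternatives $\rho_1\in[0,\rho_0)$ (Theorem 2.1). The constants (1.1) remain the limiting efficiencies up to an explicit critical distance, which tends to $0$. At a fixed Fisher distance, the efficiencies of $R$ relative to $T$ and $S$ tend to infinity. Theorem 2.4 shows that no rank $U$-statistic of bounded degree with increasing mean improves on the order of the loss of $T$ on both sides of $\rho_0$.

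Let $U=(U_n)$ be a statistic that converges almost surely (a.s.) to $\mu_U(\rho)$ when the correlation is $\rho$. If $\mu_U(\rho_1)<\mu_U(\rho_0)$, put
$$I_U(\rho_0,\rho_1):=-\lim_{n\to\infty}\frac1n\log\mathsf P_{\rho_0}(U_n\le t_n),\qquad t_n\to\mu_U(\rho_1).\tag{1.2}$$
If $\mu_U(\rho_1)>\mu_U(\rho_0)$, use the event $\{U_n\ge t_n\}$ instead. For $R$, $S$ and $T$, the limit exists and does not depend on $(t_n)$; see Lemma 3.1. For other statistics, our upper bounds on $I_U$ hold for the upper limit, and our lower bounds for the lower limit, along every such sequence.

Under $\rho_1$, the $p$-value of the one-sided test is a.s. $e^{-n(I_U+o(1))}$. Thus $2I_U$ is the exact slope, and
$$\mathrm{BE}_{U,U'}(\rho_0,\rho_1):=I_U(\rho_0,\rho_1)/I_{U'}(\rho_0,\rho_1)$$
is the Bahadur efficiency of $U$ relative to $U'$ [1, 12]. It is the limiting factor by which $U'$ needs more observations than $U$ as the level tends to $0$. It is also the Hodges–Lehmann efficiency for the null value $\rho_1$ and the alternative $\rho_0$. Throughout, $n\to\infty$ before $\rho_0\uparrow1$.

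Exact slopes of rank tests of *independence* are classical [6, 12, 15]; see [2] for recent work on tests based on permutation patterns. Large deviations of $R$ are studied in [14]. For samples from a general copula, Borga, Das, Mukherjee and Winkler [3] express the large deviation rates of pattern frequencies as entropy minimization problems. They also exhibit phase transitions for inversions under specially constructed copulas. We solve such problems asymptotically for the normal copula.

The closest precedent for the mechanism is the theorem of Chatterjee and Harel [4]: a sparse random geometric graph with a fixed proportion of excess edges places them in one clique. The idea of planting a cluster comes from there, and Corollary 2.3 (RT) is an analogue of their rate. Their theorem concerns Poisson points on a torus, with a connection radius that decays polynomially in $n$. It covers neither our model nor the critical window. Our split of a density into moderate and large values is in the spirit of [9], and the competition between a quadratic and a concave cost is familiar from sums with stretched exponential tails [11].

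## 2. Nonlocal efficiency in the bivariate normal model

Let $V_i=(X_i,Y_i)$ be independent bivariate normal random vectors with a common law and correlation $\rho$. Recall that
$$\mu_R(\rho)=\rho,\qquad\mu_T(\rho)=\tfrac2\pi\sin^{-1}\rho,\qquad\mu_S(\rho)=\tfrac6\pi\sin^{-1}\tfrac\rho2.$$
Let $\sigma_U^2(\rho)/n$ be the asymptotic variance of $U\in\{T,S\}$. Explicit expressions are in [10, Section 3.1], and
$$\mathrm{ARE}_{R,U}(\rho)=\frac{\sigma_U^2(\rho)}{(1-\rho^2)^2\mu_U'(\rho)^2}.\tag{2.1}$$
We take $\rho_0,\rho_1\in[0,1)$ and write
$$z_j:=\tanh^{-1}\rho_j,\qquad\delta:=|z_0-z_1|,\qquad\varepsilon:=e^{-z_0}=\sqrt{\frac{1-\rho_0}{1+\rho_0}}.$$
As usual, $a\sim b$ means $a/b\to1$, and $a\asymp b$ means that $a/b$ stays between two positive constants. For Pearson's statistic, $I_R=\log\cosh\delta$.

**Theorem 2.1.** *Let $(U,m)$ be $(T,2)$ or $(S,3)$. For $0\le\rho_1<\rho_0$ put*
$$\Delta:=\frac{\mu_U(\rho_0)-\mu_U(\rho_1)}2,\qquad\ell:=\max\Big\{\log\frac{\Delta^{1/m}}\varepsilon,\ \frac{z_0}{2m-1}\Big\}.$$
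*Then, as $\rho_0\uparrow1$, uniformly in $\rho_1\in[0,\rho_0)$,*
$$I_U(\rho_0,\rho_1)\sim M:=\min_{0\le p\le\Delta^{1/m}}\Big\{\frac{2(\Delta-p^m)^2}{\sigma_U^2(\rho_0)}+p\,\ell\Big\}.\tag{2.2}$$

The second term in (2.2) is the cost of gathering a fraction $p$ of the sample into a tiny cluster in nearly reversed order. The first is the cost of producing the rest of the deviation by a small change of the whole distribution. Pitman efficiency reflects only the first term. All proofs are in Section 3.

To locate the transition, let
$$F_m(\gamma):=\min_{0\le s\le1}\{(1-s^m)^2+\gamma s\},\quad F_m(\infty):=1,\quad\gamma_m:=\frac{2m}{2m-1}\Big(\frac{2m-2}{2m-1}\Big)^{1-1/m},$$
and define the critical distances
$$\delta_T:=\Big(\frac\pi9\,\varepsilon z_0^2\Big)^{1/3},\qquad\delta_S:=\Big(\frac{\sqrt3\,(11\sqrt5-15)^3}{1280\,\pi}\,\varepsilon^2z_0^3\Big)^{1/5}.$$

**Corollary 2.2.** *Let $(U,m)$ be $(T,2)$ or $(S,3)$. Suppose that $\rho_0\uparrow1$, $\rho_1<\rho_0$ and $\delta/\delta_U\to x\in[0,\infty)$. Then*
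$$\mathrm{BE}_{R,U}(\rho_0,\rho_1)\to\frac{A_U}{F_m(\gamma_m\,x^{1/m-2})}.$$
*This limit equals $A_U$ for $x\le1$, exceeds $A_U$ for $x>1$, and tends to $\infty$ as $x\to\infty$.*

At $x=1$ the minimizer defining $F_m$ jumps. The share $s^m$ of the deviation assigned to the cluster goes from $0$ to $2/3$ for $T$, and from $0$ to $4/5$ for $S$.

The next corollary also involves the normal scores correlation
$$N:=\frac{\sum_ia_n(\operatorname{rank}X_i)\,a_n(\operatorname{rank}Y_i)}{\sum_ia_n(i)^2},\qquad a_n(i):=\Phi^{-1}\Big(\frac i{n+1}\Big),$$
where $\Phi$ is the standard normal distribution function. It has $\mu_N(\rho)=\rho$ and the same asymptotic variance as $R$ for every $\rho$ [8].

**Corollary 2.3.** *Let $\rho_0\uparrow1$, with $\rho_1<\rho_0$ and $\delta>0$ fixed. Then*

- (RT) $\displaystyle\mathrm{BE}_{R,T}\sim\frac{\sqrt{2\pi}\,\log\cosh\delta}{(e^\delta-1)^{1/2}}\cdot\frac1{\varepsilon^{1/2}z_0}$;
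- (RS) $\displaystyle\mathrm{BE}_{R,S}\sim3\Big(\frac\pi{2\sqrt3}\Big)^{1/3}\frac{\log\cosh\delta}{(e^{2\delta}-1)^{1/3}}\cdot\frac1{\varepsilon^{2/3}z_0}$;
- (TN) $\mathrm{BE}_{T,N}\ge c\,\varepsilon^{-1/6}$ *eventually, for some $c=c(\delta)>0$.*

*If instead $\rho_1\in[0,1)$ is fixed and $(U,m)$ is $(T,2)$ or $(S,3)$, then $\mathrm{BE}_{R,U}\to\big(2/(1-\mu_U(\rho_1))\big)^{1/m}$.*

So $\mathrm{BE}_{T,S}\to\infty$ for fixed $\delta$, while $\mathrm{BE}_{T,S}(\rho_0,0)\to2^{-1/6}$. Neither half of the inequality $1\le\mathrm{ARE}_{T,S}<1.191$ extends to Bahadur efficiency. By (TN), the locally efficient statistic $N$ can be arbitrarily worse than $T$.

One may hope to do better with another kernel. The *pattern* of $m$ points of the plane without ties is the permutation that sends their $X$-ranks to their $Y$-ranks. A *rank $U$-statistic of degree $m$* is the average, over all $m$-point subsamples, of a real function of the pattern. For instance, $T$ is such a statistic for every $m\ge2$.

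**Theorem 2.4.** *For every integer $m\ge2$ and every $\delta>0$ there are $c,\varepsilon_0>0$ with the following property. Let $\varepsilon<\varepsilon_0$ and $\rho_\pm:=\tanh(z_0\pm\delta)$. Let $U$ be any rank $U$-statistic of degree $m$ such that $\mu_U(\rho_-)<\mu_U(\rho_0)<\mu_U(\rho_+)$; its kernel may depend on $\rho_0$ and $\delta$. Then*
$$\max\{\mathrm{BE}_{R,U}(\rho_0,\rho_-),\ \mathrm{BE}_{R,U}(\rho_0,\rho_+)\}\ge\frac c{\varepsilon^{1/2}z_0}.$$

For $m\ge4$, neither term of this maximum can be omitted. To see this, consider
$$W:=(1-S)-2(1-T)^2,$$
which is within $O(1/n)$ of a rank $U$-statistic of degree $4$.

**Proposition 2.5.**

(i) *For $U\in\{T,S\}$, the efficiency $\mathrm{BE}_{R,U}$ is bounded on $\{0\le\rho_0<\rho_1<1\}$. On this set, $\mathrm{BE}_{R,U}(\rho_0,\rho_1)\sim\mathrm{ARE}_{R,U}(\rho_0)$ as $\delta\downarrow0$, uniformly in $\rho_0$.*

(ii) *The function $\mu_W$ is strictly increasing, and $\mathrm{BE}_{R,W}$ is bounded on $\{0\le\rho_1<\rho_0<1\}$.*

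Finally, the order in Theorem 2.4 is attained.

**Corollary 2.6.** *As $\rho_0\uparrow1$, with suprema over $\rho_1\in[0,1)\setminus\{\rho_0\}$,*
$$\sup\mathrm{BE}_{R,T}\asymp\frac1{\varepsilon^{1/2}z_0},\qquad\sup\mathrm{BE}_{R,S}\asymp\frac1{\varepsilon^{2/3}z_0}.$$
*Hence, for $\rho_0$ near $1$ and up to a factor depending only on $m$, Kendall's $T$ minimizes $\sup\mathrm{BE}_{R,U}$ among all rank $U$-statistics of degree $m\ge2$ with strictly increasing mean.*

## 3. Proofs

We first express the exponents (1.2) through relative entropy. We then prove two entropy estimates, one for an arbitrary law and one for a law with a planted cluster, and deduce the results of Section 2. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

### 3.1. Variational formulas for the exponents

All our statistics are invariant under location and scale changes of each coordinate. So we may take the null law $P$ to be that of
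$$(X,Y)=(\xi+\varepsilon\zeta,\ \xi-\varepsilon\zeta),$$
with $\xi,\zeta$ independent standard normal. We use $(\xi,\zeta)$ as coordinates of a point $v$ of the plane and put $w(v):=1+|\zeta|$. Integrals with no measure indicated are with respect to $P$.

Two points $v,v'$ are discordant exactly when
$$d(v,v'):=\mathbf 1\{|\xi-\xi'|<\varepsilon|\zeta-\zeta'|\}$$
equals $1$. Joining the discordant pairs of a finite set of points gives its *discordance graph*.

Integrating first in $\xi'$ and using $|\zeta-\zeta'|\le w(v)w(v')$, we get
$$\int d(v,v')\,w(v')^j\,P(dv')\le C_j\,\varepsilon\,w(v)\qquad(j\ge0).$$
Consider a tree with $j$ edges whose root is a fixed point $v$ and whose other vertices are independent with law $P$. Integrating out the leaves one at a time yields
$$\mathsf P(\text{all edges of the tree are discordant})\le C_j\,(\varepsilon w(v))^j.\tag{3.1}$$

Let $(U,m)$ be $(T,2)$ or $(S,3)$. Let $k(v_1,\dots,v_m)$ be the indicator that the discordance graph of $v_1,\dots,v_m$ is connected, and put
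$$\theta(Q)=\theta_U(Q):=\int k\,dQ^{\otimes m}.$$
The kernel of $T$ is $1-2k$. Up to $O(1/n)$, the statistic $S$ is the $U$-statistic with kernel $2\sum\mathbf 1\{X_j<X_i,\,Y_l<Y_i\}-3$, the sum being over the orderings $(i,j,l)$ of $\{1,2,3\}$ [10, Section 3.1]. This kernel is $1$ on the patterns $123,132,213$ and $-1$ on $231,312,321$, so it too equals $1-2k$. Hence, with $\hat P_n$ the empirical measure,
$$\tfrac12(1-U_n)=\theta(\hat P_n)+O(1/n).$$

If $D(v):=\int d(v,v')\,Q(dv')$, then $k(v_1,v_2,v_3)\ge d(v_1,v_2)d(v_1,v_3)$ gives
$$\theta_T(Q)^2\le\int D^2\,dQ\le\theta_S(Q).\tag{3.2}$$

Put $\vartheta(z):=\frac12(1-\mu_U(\tanh z))$ and $\theta_j:=\vartheta(z_j)$, so that $\theta_0=\theta(P)$. Then $-\vartheta'(z)$ equals $\frac1\pi\operatorname{sech}z$ for $T$ and $\frac3\pi(4-\tanh^2z)^{-1/2}\operatorname{sech}^2z$ for $S$. Thus $\log|\vartheta'|$ is Lipschitz, $\vartheta(z)\asymp|\vartheta'(z)|\asymp e^{-(m-1)z}$ on $[0,\infty)$, and
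$$-\vartheta'(z)\sim\beta_Ue^{-(m-1)z}\quad(z\to\infty),\qquad\beta_T:=\frac2\pi,\quad\beta_S:=\frac{4\sqrt3}\pi.\tag{3.3}$$

Let $g(v):=\int k(v,\cdot)\,dP^{\otimes(m-1)}$ and $\sigma:=\sigma_U(\rho_0)/2$, so that $\sigma^2=m^2\operatorname{Var}_Pg$. By (2.1), the result of [10] quoted at (1.1), and (3.1),
$$\sigma=\sqrt{\mathrm{ARE}_{R,U}(\rho_0)}\;|\vartheta'(z_0)|\asymp\varepsilon^{m-1},\qquad0\le g\le C\varepsilon^{m-1}w^2.\tag{3.4}$$
So $G:=m(g-\theta_0)/\sigma$ has mean $0$ and variance $1$ under $P$, and $|G|\le Cw^2$. Consequently there is an absolute $\lambda_0>0$ such that, for $|\lambda|\le\lambda_0$,
$$|e^{\lambda G}-1-\lambda G|\le C\lambda^2e^{\zeta^2/8},\qquad\int e^{\lambda G}=1+\frac{\lambda^2}2+O(|\lambda|^3).\tag{3.5}$$

We write $\theta(f)$ for $\theta(fP)$, even when $\int f\ne1$. Expand the product $\prod_i(1+u(v_i))$, and use the symmetry of $k$ and the inequality $|u_1\cdots u_j|\le\frac1j\sum_i|u_i|^j$. This gives
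$$\Big|\theta(1+u)-\theta_0-m\int gu\Big|\le C\int g\,(u^2+|u|^m).\tag{3.6}$$

Let $\phi(t):=t\log t-t+1$. The relative entropy of a probability law $Q=fP$ is $H(Q):=\int\phi(f)$, and $H(Q):=\infty$ if $Q$ has no density. We use the following consequence of Sanov's theorem and the contraction principle; see [5, Theorem 6.2.10] and [5, Theorem 4.2.1 and the remarks following it].

**Theorem A.** *Let $\Theta$ be a measurable real functional of probability laws on $\mathbb R^2$, weakly continuous at every $Q$ with $H(Q)<\infty$. If $t_n\to t$, then all limit points of $-\frac1n\log\mathsf P_{\rho_0}(\Theta(\hat P_n)\ge t_n)$ lie between*
$$\inf\{H(Q):\Theta(Q)\ge t\}\qquad\text{and}\qquad\inf\{H(Q):\Theta(Q)>t\}.$$

A function of the pattern, extended boundedly to tuples with ties, is continuous $Q^{\otimes m}$-almost everywhere when $Q$ has a density. So Theorem A applies to both tails of every rank $U$-statistic, and of $S$ and $W$. The $O(1/n)$ errors are absorbed into $t_n$.

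**Lemma 3.1.** *One has $I_R=\log\cosh\delta$. For $U\in\{T,S\}$,*
$$I_U(\rho_0,\rho_1)=\begin{cases}\inf\{H(Q):\theta(Q)\ge\theta_1\}&\text{if }\rho_1<\rho_0,\\ \inf\{H(Q):\theta(Q)\le\theta_1\}&\text{if }\rho_1>\rho_0.\end{cases}$$

*Proof.* By [7], the null density of $R_n$ at $t$ is
$$\frac{(n-2)\Gamma(n-1)}{\sqrt{2\pi}\,\Gamma(n-\frac12)}\,\frac{(1-\rho_0^2)^{(n-1)/2}(1-t^2)^{(n-4)/2}}{(1-\rho_0t)^{n-3/2}}\;{}_2F_1\Big(\tfrac12,\tfrac12;n-\tfrac12;\tfrac{1+\rho_0t}2\Big).$$
The last factor lies in $[1,C]$ for $n\ge3$. So, for fixed $\rho_0$, the density of $\tanh^{-1}R_n$ at $z$ is $e^{O(\log n)}\cosh(z-z_0)^{2-n}$, uniformly in $z$. This gives $I_R$.

For $T$ and $S$, it suffices to show that strict and nonstrict constraints give the same infimum. Let $H(Q)<\infty$, and let $Q_s$ be the image of $Q$ under the shear $(X,Y)\mapsto(X,Y-sX)$. The shear preserves Lebesgue measure and $Q$ has finite second moments. Hence $H(Q_s)$ is a quadratic polynomial in $s$.

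After the shear, a pair is discordant exactly when its original slope is less than $s$. So, for $s<s'$, the difference $\theta(Q_{s'})-\theta(Q_s)$ is at least the $Q^{\otimes m}$-probability that all pairwise slopes lie in $(s,s')$. This event says that $(V_2-V_1,\dots,V_m-V_1)$ lies in a nonempty open cone.

That vector has a positive density near the origin. Indeed, the density of $Q$ is bounded below on some set of positive finite measure, and such a set meets any $m-1$ sufficiently small translates of itself in a set of positive measure. Thus $\theta(Q_s)$ is strictly increasing in $s$. Letting $s\to0$ from the appropriate side completes the proof. $\square$

### 3.2. Two entropy estimates

Here $(U,m)$ is $(T,2)$ or $(S,3)$, and $\rho_0\in[0,1)$ is arbitrary.

**Lemma 3.2.** *Let $0<H:=H(Q)<\infty$ and $H^*:=H\log(e+1/H)$. For each $K\ge e^2$ there are $h,p\ge0$ such that*
$$h+p(\log K-1)\le H\tag{3.7}$$
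*and*
$$\theta(Q)-\theta_0\le\sigma\sqrt{2h}+p^m+CK\varepsilon\,(K\varepsilon+H)^{m-2}H^*.\tag{3.8}$$
*Moreover,*
$$\theta_0-\theta(Q)\le\sigma\big(\sqrt{2H}+CH^*\big).\tag{3.9}$$

*Proof.* Write $Q=fP$ and $f=1+a+b$, where
$$a:=(f-1)\mathbf 1\{f\le K\},\qquad b:=(f-1)\mathbf 1\{f>K\}.$$
Put $h:=\int\phi(1+a)$ and $p:=\int b$. Since $\phi(f)\ge f(\log f-1)$, we have (3.7), and in particular $p\le H$.

Let $\psi:=\min\{|f-1|,(f-1)^2\}$, so that $\psi\le C\phi(f)$. We claim that
$$\int\psi w^2\le CH^*.\tag{3.10}$$
It is enough to bound $\int\psi\zeta^2$. Put $L:=8\log(e+1/H)\ge8$ and split the plane into three sets.

- The set $\{\zeta^2\le L\}$ contributes at most $CLH$.
- On $\{\zeta^2>L,\ f>e^{\zeta^2/4}\}$ we have $\log f>2$, so $\psi\zeta^2\le4f\log f\le8\phi(f)$.
- On the remaining set $\psi\le e^{\zeta^2/4}$, so its contribution is at most $e^{-L/8}\int\zeta^2e^{3\zeta^2/8}\le CH$.

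This proves (3.10).

Next, Young's inequality gives $\lambda Ga\le\phi(1+a)+e^{\lambda G}-1-\lambda G$. By (3.5), $\lambda\int Ga\le h+\lambda^2/2+C|\lambda|^3$ for $|\lambda|\le\lambda_0$. Taking $\lambda=\pm\min\{\sqrt{2h},\lambda_0\}$, we obtain
$$\Big|\int Ga\Big|\le\sqrt{2h}+Ch.$$
Also $m\int ga=\sigma\int Ga-m\theta_0p$, $|a|\le K$ and $a^2\le K\psi$. So (3.4), (3.6) and (3.10) imply
$$|\theta(1+a)-\theta_0|\le\sigma\sqrt{2h}+C(K\varepsilon)^{m-1}H^*.\tag{3.11}$$
Since $f\ge1+a\ge0$, we have $\theta(f)\ge\theta(1+a)$. Thus (3.11) with $K=e^2$ yields (3.9).

Finally, expand $\theta((1+a)+b)$ by multilinearity, and recall that $1+a\le K$ and $0\le b\le\psi$. The term with $m$ factors $b$ is at most $p^m$. The terms with exactly one factor $b$ total at most
$$mK^{m-1}\int gb\le C(K\varepsilon)^{m-1}H^*.$$
If $m=3$, there are also terms with exactly two factors $b$. Since $k(v_1,v_2,v_3)\le d(v_1,v_3)+d(v_2,v_3)$, these total at most $CK\varepsilon p\int bw\le CK\varepsilon HH^*$. Together with (3.11), this gives (3.8). $\square$

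For $\kappa\in(0,1)$, let $P_\kappa$ be the law under which $\xi$ and $\zeta$ are independent, centered and normal, with variances $\kappa^2\varepsilon^2$ and $1$. Under $P_\kappa$, the correlation of $X$ and $Y$ is $(\kappa^2-1)/(\kappa^2+1)$. Hence $\theta(P_\kappa)$ does not depend on $\varepsilon$, and it tends to $1$ as $\kappa\downarrow0$.

**Lemma 3.3.** *For $|\lambda|\le\lambda_0$, $p\in[0,1]$ and $\kappa\in(0,1)$ there is a law $Q$ such that*
$$\theta(Q)\ge\theta_0+\sigma\lambda+p^m\theta(P_\kappa)-C\sigma(\lambda^2+p),$$
$$H(Q)\le\frac{\lambda^2}2+C|\lambda|^3+p\log\Big(C+\frac p{\kappa\varepsilon}\Big).$$
*If $p=0$, then also $\theta(Q)\le\theta_0+\sigma\lambda+C\sigma\lambda^2$.*

*Proof.* Let $f_\lambda:=e^{\lambda G}/\int e^{\lambda G}$. By (3.5), $|f_\lambda-1-\lambda G|\le C\lambda^2e^{\zeta^2/8}$. Hence, by (3.4)–(3.6),
$$\theta(f_\lambda)=\theta_0+\sigma\lambda+O(\sigma\lambda^2),\qquad H(f_\lambda P)=\frac{\lambda^2}2+O(|\lambda|^3).$$
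Take $Q:=(1-p)f_\lambda P+pP_\kappa$, and write $Q=fP$. As $k\ge0$, we have $\theta(Q)\ge(1-p)^m\theta(f_\lambda)+p^m\theta(P_\kappa)$. Since $\theta(f_\lambda)\le C\sigma$, the claims about $\theta(Q)$ follow.

For the entropy, write
$$H(Q)=(1-p)\int f_\lambda\log f+p\int\log f\,dP_\kappa.$$
The first integral is at most $H(f_\lambda P)$ by Gibbs' inequality. The second is at most $\log\int f\,dP_\kappa$ by Jensen's inequality. Now $f_\lambda\le Ce^{\zeta^2/8}$, $dP_\kappa/dP\le1/(\kappa\varepsilon)$, and $\zeta$ is standard normal under $P_\kappa$. So $\int f\,dP_\kappa\le C+p/(\kappa\varepsilon)$. $\square$

### 3.3. Proofs of the efficiency statements

*Proof of Theorem 2.1.* All $o(\cdot)$ terms below refer to $\rho_0\uparrow1$ and are uniform in $\rho_1\in[0,\rho_0)$. Note that $\Delta=\theta_1-\theta_0<\frac12$ and
$$M=\min\{h+p\ell:\ h,p\ge0,\ \sigma\sqrt{2h}+p^m\ge\Delta\}.\tag{3.12}$$
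Put
$$r:=\varepsilon e^\ell=\max\{\Delta^{1/m},\ \varepsilon^{(2m-2)/(2m-1)}\},\qquad y:=\Delta/r^m\in(0,1].$$
Then $\ell\asymp z_0$ and $\log(1/r)\le z_0$. If $y=1$, then $M\le r\ell$. If $y<1$, then $r^{2m-1}=\varepsilon^{2m-2}$, so $M\le\Delta^2/(2\sigma^2)\le Cy^2r$. In either case, once $\ell\ge1$,
$$M\le Cy^2r\ell.\tag{3.13}$$
Fix $\eta\in(0,\frac14)$.

*Lower bound.* By Lemma 3.1, it suffices to bound $H:=H(Q)$ from below when $\theta(Q)\ge\theta_0+\Delta$ and $H\le M$. Since $H^*$ is increasing in $H$, (3.13) gives
$$H^*\le Cy^2r\ell\,\log\Big(e+\frac1{y^2r}\Big)\le Cyr\ell^2.$$
Apply Lemma 3.2 with $K:=e^{(1-\eta)\ell}$, so that $K\varepsilon=re^{-\eta\ell}$. The last term in (3.8) is at most
$$Cre^{-\eta\ell}(r\ell)^{m-2}\,yr\ell^2\le C\ell^3e^{-\eta\ell}\Delta=o(\Delta).$$
So eventually $\sigma\sqrt{2h}+p^m\ge(1-\eta)\Delta$. The pair $(1-\eta)^{-2}(h,p)$ is then admissible in (3.12). By (3.7), eventually
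$$H\ge(1-2\eta)(h+p\ell)\ge(1-2\eta)(1-\eta)^2M.$$

*Upper bound.* Let $(h,p)$ attain the minimum in (3.12). Then $\sigma\sqrt{2h}+p^m=\Delta$ and $p\le r$.

If $\Delta<\varepsilon^{m-1}$, then $r\le\varepsilon^{1-1/m}$, so $h\le M=o(1)$. If $\Delta\ge\varepsilon^{m-1}$, then $h\le M\le\Delta^{1/m}\ell$, and so
$$\frac{\sigma\sqrt{2h}}\Delta\le C\varepsilon^{(m-1)/(2m)}\sqrt{z_0}=o(1).$$
In this second case, replace $h$ by $0$. In both cases we now have
$$h=o(1),\qquad h+p\ell\le M,\qquad\sigma\sqrt{2h}+p^m=(1-o(1))\Delta.$$

Choose $\kappa=\kappa(\eta)$ with $(1+\eta)\theta(P_\kappa)\ge1$. Apply Lemma 3.3 with $\lambda:=(1+\eta)\sqrt{2h}$ and with mixing weight $(1+\eta)p$, which is less than $\frac54\,2^{-1/3}<1$. We have $\sigma\lambda^2=o(\Delta)$ and, by (3.13),
$$\sigma p\le\frac{\sigma M}\ell\le C\varepsilon^{m-1}yr=Ce^{-(m-1)\ell}\Delta=o(\Delta).$$
Thus $\theta(Q)-\theta_0\ge(1+\eta-o(1))\Delta$, which eventually exceeds $\Delta$. Also, as $p\le\varepsilon e^\ell$,
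$$H(Q)\le(1+\eta)^2(1+o(1))\,h+(1+\eta)\,p\,\big(\ell+\log(C/\kappa)\big)\le(1+\eta)^2(1+o(1))M.$$
Letting $\eta\downarrow0$ in both bounds completes the proof. $\square$

*Proof of Theorem 2.4.* In this proof, constants may depend on $m$ and $\delta$. Let $k$ now denote the kernel of $U$, and let $\theta(Q):=\int k\,dQ^{\otimes m}$. After subtracting a constant, we may assume that $k$ vanishes on the identity pattern. It does not vanish identically, since $\mu_U$ is not constant.

For a pattern $\tau$, let $s(\tau)$ be the number of nonisolated vertices of its discordance graph. Put $p:=L\sqrt\varepsilon$, where $L\ge1$ will be chosen at the end. No constant below depends on $L$ or $k$, and we take $\varepsilon$ so small that $p\le1$. Define
$$\|k\|:=\max_\tau|k(\tau)|\,p^{s(\tau)}>0,\qquad\Omega:=\sup\{|\theta(Q)|:H(Q)\le2mpz_0\}.$$
We show that $|\mu_U(\rho_\pm)|$ is small compared with $\|k\|$, while $\Omega$ is not.

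*Step 1: nonisolated points are rare.* Suppose that some of $m$ points are fixed and have $|\zeta|\le m$, and that the others are independent with law $P$. We claim that
$$\mathsf P(\text{exactly $j$ of the random points are nonisolated})\le C\varepsilon^{j/2}=C(p/L)^j.\tag{3.14}$$
In each component of the discordance graph that contains fixed points, take a spanning forest whose roots are these fixed points. It has one edge per random point. In each other component with $i\ge2$ vertices, take a spanning tree, which has $i-1\ge i/2$ edges. We obtain a forest with at least $j/2$ edges and at most one fixed point per tree. Now (3.14) follows from (3.1) and a union bound over forests.

Apply (3.14) with no fixed points and with $\varepsilon e^{\mp\delta}$ in place of $\varepsilon$. Every pattern other than the identity has $s(\tau)\ge2$, so
$$|\mu_U(\rho_\pm)|\le C_1\|k\|/L^2.\tag{3.15}$$

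*Step 2: planting a pattern.* Fix a pattern $\tau$ other than the identity, and let $s:=s(\tau)$. A point concordant with every point of a connected set lies entirely above it or entirely below it. So the components of the discordance graph of $\tau$ follow one another along the diagonal.

Let $\tau_1,\dots,\tau_J$ be the patterns of the components with at least two points, in this order. For $\mathbf n=(n_0,\dots,n_J)$ with $\sum n_i=m-s$, let $\tau[\mathbf n]$ be the pattern with these components and with $n_0,\dots,n_J$ isolated points in the $J+1$ gaps. Then $\tau$ is one of the $\tau[\mathbf n]$.

Take $u=(u_0,\dots,u_J)$ with positive entries summing to $1$. We let $u$ range over a finite set, depending only on $\tau$, such that a homogeneous polynomial of degree $m-s$ is determined by its values on this set. Put $x_i:=\Phi^{-1}(u_0+\dots+u_{i-1})$ for $1\le i\le J$. To the $j$th point of $\tau_i$ assign the square
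$$(x_i,x_i)+\varepsilon\,\big((j-1,j)\times(\tau_i(j)-1,\tau_i(j))\big)$$
of the $(X,Y)$-plane. Let $\nu_1,\dots,\nu_s$ be the uniform laws on these $s$ squares.

On such a square, $|\zeta|\le m$ and $|\xi-x_i|\le m\varepsilon$. The Lebesgue density of $P$ there is at least $c/\varepsilon$, so $d\nu_l/dP\le C/\varepsilon$. For small $\varepsilon$, any $s$ points taken one from each square form the components $\tau_1,\dots,\tau_J$.

Add to such points $m-s$ independent points with law $P$, and put
$$\Lambda(u):=\int k\,d\big(\nu_1\otimes\dots\otimes\nu_s\otimes P^{\otimes(m-s)}\big).$$
If exactly $j\ge1$ of the added points are nonisolated, then $|k|\le\|k\|p^{-s-j}$. By (3.14), these events contribute at most $C\|k\|p^{-s}/L$ in absolute value.

Otherwise the pattern is some $\tau[\mathbf n]$. Unless an added point has $\xi$ within $m\varepsilon$ of some $x_i$, the vector $\mathbf n$ counts the added points whose $\xi$ falls in each of the intervals cut out by $x_1,\dots,x_J$. So $\tau[\mathbf n]$ has the multinomial probability $\binom{m-s}{\mathbf n}u^{\mathbf n}$, up to $O(\sqrt\varepsilon)$. Since $\sqrt\varepsilon\le1/L$,
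$$\Big|\Lambda(u)-\sum_{\mathbf n}k(\tau[\mathbf n])\binom{m-s}{\mathbf n}u^{\mathbf n}\Big|\le\frac{C\|k\|}{Lp^s}.\tag{3.16}$$

*Step 3: recovering the kernel.* For $q\in[0,p]^s$ let
$$Q_q:=\frac{P+\sum_lq_l\nu_l}{1+\sum_lq_l}.$$
By convexity, $H(Q_q)\le mp\log(C/\varepsilon)\le2mpz_0$ for small $\varepsilon$. So the function $q\mapsto(1+\sum q_l)^m\,\theta(Q_q)$ is bounded by $C\Omega$ on $[0,p]^s$.

This function is a polynomial of degree at most $m$, in which $q_1\cdots q_s$ has the coefficient $\frac{m!}{(m-s)!}\Lambda(u)$. Rescale to the unit cube and use the equivalence of norms on a finite-dimensional space. This gives $|\Lambda(u)|\le C\Omega p^{-s}$.

By (3.16) and the choice of the finite set of vectors $u$, we get $|k(\tau)|p^s\le C(\Omega+\|k\|/L)$. Maximizing over $\tau$ gives
$$\|k\|\le C_2(\Omega+\|k\|/L).$$

Now fix $L\ge\max\{1,2C_2\}$ with $L^2>2C_1C_2$. Then $\Omega\ge\|k\|/(2C_2)>|\mu_U(\rho_\pm)|$ by (3.15). So some $Q$ with $H(Q)\le2mpz_0$ satisfies $\theta(Q)>\mu_U(\rho_+)$ or $\theta(Q)<\mu_U(\rho_-)$. By Theorem A,
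$$\min\{I_U(\rho_0,\rho_-),\ I_U(\rho_0,\rho_+)\}\le2mL\sqrt\varepsilon\,z_0.$$
Since $I_R(\rho_0,\rho_\pm)=\log\cosh\delta$, the theorem follows. $\square$

*Proof of Proposition 2.5 (i).* Put $\Delta:=\theta_0-\theta_1$. By (3.4) and the Lipschitz property of $\log|\vartheta'|$, we have $\Delta^2/\sigma^2\sim\delta^2/\mathrm{ARE}_{R,U}(\rho_0)$ as $\delta\downarrow0$, uniformly in $\rho_0$.

Since $H^*=o(\sqrt H)$ as $H\to0$, (3.9) gives $I_U\ge(1-o(1))\Delta^2/(2\sigma^2)$. Lemma 3.3 with $p=0$ and $\lambda=-(1+\eta)\Delta/\sigma$, for arbitrary $\eta>0$, gives the matching upper bound. As $I_R\sim\delta^2/2$, the second assertion follows.

By Lemma 3.1, $I_U$ is nondecreasing in $\rho_1>\rho_0$. So we also get $I_U\ge c\min\{\delta^2,1\}$. Since $\log\cosh\delta\le\min\{\delta^2,\delta\}$, it remains to prove that $I_U\ge c\delta-C$.

Let $Q=fP$ have entropy $H<\infty$, and put $K:=e^{4H+2}$. Then $Q(f>K)\le H/(\log K-1)\le\frac14$. The entropy inequality gives
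$$\int\xi^2\,dQ\le4H+4\log\int e^{\xi^2/4}\le4H+2,$$
so $Q(|\xi|>K)\le\frac14$. Thus the set $E:=\{f\le K,\ |\xi|\le K\}$ has $Q(E)\ge\frac12$.

Let $t:=1/(24K^2)$, and cover $[-K,K]$ by at most $3K/(\varepsilon t)$ disjoint intervals of length $\varepsilon t$. Take two independent points with law $Q$. By the Cauchy–Schwarz inequality, with probability at least $\varepsilon t/(12K)$ both lie in $E$ and have $\xi$ in the same interval.

Such a pair is discordant unless $|\zeta-\zeta'|\le t$. Since $f\le K$ on $E$, this exception has probability at most $K\varepsilon t^2=\varepsilon t/(24K)$. Therefore
$$\theta_T(Q)\ge\frac{\varepsilon t}{24K}\ge c\,\varepsilon e^{-12H}.$$
By (3.2), $\theta(Q)\ge c(\varepsilon e^{-12H})^{m-1}$ for both statistics. On the other hand, $\theta_1\le C(\varepsilon e^{-\delta})^{m-1}$. So $\theta(Q)\le\theta_1$ forces $12H\ge\delta-C$. $\square$

*Proof of Proposition 2.5 (ii).* Put $\omega:=\theta_T^2-\frac14\theta_S$, so that $W=-8\,\omega(\hat P_n)+O(1/n)$. At the normal law with correlation $\cos\alpha$, the value of $\omega$ vanishes as $\alpha\downarrow0$. Its derivative in $\alpha\in(0,\pi)$ is
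$$\frac{2\alpha}{\pi^2}-\frac3{4\pi}\,\frac{\sin\alpha}{\sqrt{4-\cos^2\alpha}}\ge\Big(\frac2{\pi^2}-\frac{\sqrt3}{4\pi}\Big)\alpha>0.$$
So $\mu_W$ is strictly increasing.

Let $\omega_j$ be the value of $\omega$ at correlation $\rho_j$, which corresponds to $\alpha=2\tan^{-1}e^{-z_j}$. For $0\le\rho_1<\rho_0$ we obtain
$$\omega_1\ge c\,\varepsilon^2e^{2\delta},\qquad\omega_1-\omega_0\ge c\,\varepsilon^2\delta.\tag{3.17}$$
By Theorem A, it suffices to show that $H:=H(Q)\ge c\min\{\delta^2,\delta\}$ whenever $Q=fP$ has finite entropy and $\omega(Q)\ge\omega_1$.

For such $Q$, (3.2) and $\omega(Q)>0$ give $\int D^2dQ\le4\theta_T(Q)^2$. For $K\ge1$ we have
$$f(v)f(v')\le K^2+(f(v)-K)_+\,f(v')+f(v)\,(f(v')-K)_+.$$
Multiply by $d(v,v')$, integrate, and apply the Cauchy–Schwarz inequality. The result is
$$\theta_T(Q)\le K^2\theta_T(P)+4\,\theta_T(Q)\sqrt{e_K},\qquad e_K:=\int_{\{f>K\}}\frac{(f-K)^2}f.\tag{3.18}$$

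First take $K=e^{1+64H}$. Then $e_K\le Q(f>K)\le\frac1{64}$, so $\theta_T(Q)\le C\varepsilon e^{128H}$. Since $\theta_T(Q)^2\ge\omega_1$, (3.17) yields $128H\ge\delta-C$.

Next suppose that $H\le\frac1{128}$, and take $K=1$. As $\phi(t)\ge(t-1)^2/(2t)$ for $t\ge1$, we have $e_1\le2H$. So (3.18) gives $\theta_T(Q)\le(1+C\sqrt H)\theta_T(P)$. By (3.9), $\theta_S(Q)\ge\theta_S(P)-C\varepsilon^2\sqrt H$. Hence $\omega(Q)-\omega_0\le C\varepsilon^2\sqrt H$, and (3.17) yields $H\ge c\delta^2$.

In all cases, then, $H\ge c\min\{\delta^2,1\}$ and $128H\ge\delta-C$. Together these give the required bound. $\square$

*Proof of Corollary 2.2.* Substituting $p=s\Delta^{1/m}$ in (2.2) gives
$$M=\frac{\Delta^2}{2\sigma^2}\,F_m(\gamma),\qquad\gamma:=2\sigma^2\ell\,\Delta^{1/m-2}.\tag{3.19}$$
The function $F_m$ is continuous, nondecreasing and positive on $(0,\infty)$, and $F_m(\gamma)\le\min\{1,\gamma\}$. As $\gamma\to0$, every minimizer $s$ tends to $1$, so $F_m(\gamma)\sim\gamma$.

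Further, $F_m(\gamma)=1$ if and only if $\gamma\ge\max_{0\le s\le1}(2s^{m-1}-s^{2m-1})$. This maximum is attained at $s^m=\frac{2m-2}{2m-1}$ and equals $\gamma_m$.

Under the hypothesis, $\delta\to0$. So $I_R\sim\delta^2/2$ and, by (3.3), (3.4) and (1.1),
$$\Delta\sim\beta_U\varepsilon^{m-1}\delta,\qquad\frac{\Delta^2}{2\sigma^2}\sim\frac{\delta^2}{2A_U}.$$
Since $\delta=O(\delta_U)$, we have $\Delta^{1/m}=O(\varepsilon^{(2m-2)/(2m-1)}z_0)$, and so $\ell\sim z_0/(2m-1)$. Consequently
$$\gamma\sim\frac{2A_Uz_0}{2m-1}\,(\beta_U\varepsilon^{m-1})^{1/m}\,\delta^{1/m-2}=\gamma_m\,(\delta/\delta_U)^{1/m-2}.$$
The last equality is equivalent to
$$\delta_U^{2m-1}=\beta_U\Big(\frac{A_Uz_0}m\Big)^m\Big(\frac{2m-1}{2m-2}\,\varepsilon\Big)^{m-1},$$
which reduces to the definitions of $\delta_T$ and $\delta_S$ on inserting $A_U$ and $\beta_U$. The corollary now follows from Theorem 2.1 and (3.19). $\square$

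*Proof of Corollary 2.3.* Whether $\delta$ or $\rho_1$ is fixed, $\Delta/\varepsilon^{m-1}$ stays bounded away from $0$. Hence $\gamma=O(\varepsilon^{1-1/m}z_0)\to0$ in (3.19), and $I_U\sim\Delta^{1/m}\ell$.

For fixed $\delta$, (3.3) gives
$$\Delta\sim\frac{\beta_U}{m-1}\,\varepsilon^{m-1}\big(e^{(m-1)\delta}-1\big),\qquad\ell\sim\frac{z_0}m.$$
This proves (RT) and (RS). For fixed $\rho_1$, we have $\Delta\to\theta_1$ and $\ell\sim z_0\sim I_R$, which proves the last assertion.

For (TN), note that $(\Phi^{-1})'\ge\sqrt{2\pi}$ and $\sum_ia_n(i)^2\sim n$. So, for all large $n$ and all samples without ties,
$$1-N=\frac{\sum_i\big(a_n(\operatorname{rank}X_i)-a_n(\operatorname{rank}Y_i)\big)^2}{2\sum_ia_n(i)^2}\ge\Big(\frac\pi6-o(1)\Big)(1-S)\ge\frac{1-S}2.$$
Define $\rho_2$ by $1-\rho_2=3(1-\rho_1)$. Since $\mu_S'\ge3/\pi$, the event $S\le\mu_S(\rho_2)$ implies $1-N\ge\frac9{2\pi}(1-\rho_1)$, and $\frac9{2\pi}>1$. Hence, by Theorem 2.1,
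$$I_N(\rho_0,\rho_1)\le I_S(\rho_0,\rho_2)=O(\varepsilon^{2/3}z_0).$$
As $I_T\asymp\varepsilon^{1/2}z_0$, this proves (TN). $\square$

*Proof of Corollary 2.6.* The lower bounds follow from Corollary 2.3. For the upper bounds, the alternatives $\rho_1>\rho_0$ are covered by Proposition 2.5 (i).

For $\rho_1<\rho_0$ we have $\Delta\ge c\,\varepsilon^{m-1}(e^\delta-1)$. Also $F_m(\gamma)\ge c\min\{1,\gamma\}$. By Theorem 2.1 and (3.19), for $\rho_0$ near $1$,
$$I_U\ge c\min\big\{\delta^2,\ \varepsilon^{1-1/m}z_0\,(e^\delta-1)^{1/m}\big\}\ge c\,\varepsilon^{1-1/m}z_0\,\log\cosh\delta.$$
This gives the upper bounds. The final assertion follows from Theorem 2.4 with $\delta=1$. $\square$
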